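# Loss Estimation for a Normal Mean Matrix: Near-Optimal Improvement at Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the Frobenius loss of an equivariant estimator of an $n\times m$ normal mean matrix. For $n\ge m+2$, we construct loss estimators that dominate the unbiased one under a regularity condition and a one-sided bound on the amount of singular value shrinkage. For the maximum likelihood and Efron–Morris estimators, they lower the risk by at least a constant times $nm/(k+1)^2$ at every mean matrix of rank $k$. This holds when $n$ is large and $m/n$ and $k/m$ are bounded away from one, and $k$ need not be known. At bounded rank the saving is a fixed fraction of the risk, whereas the corrections of Johnstone and of Matsuda and Strawderman save only a bounded amount. For the maximum likelihood estimator, we attain the same order for square and nearly square matrices too. We also show that, for this estimator, no dominating loss estimator exceeds that order uniformly over rank at most $k$ by more than a factor of order $\log^8(k+2)$.

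## 1 Introduction

Let $X=M+Z$ be an $n\times m$ matrix with $n\ge m$, where $M$ is unknown and $Z$ has independent standard normal entries. We put $p=nm$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. An estimator $\hat M=X+g(X)$ incurs the unobserved loss $L=\|\hat M-M\|^2$, whose unbiased estimator (Stein, 1974) is
$$\lambda^{\rm U}=p+2\,{\rm div}\,g+\|g\|^2 .$$
We measure the *improvement* due to a correction $h(X)$ by
$$\Gamma_M(h)={\rm E}_M\big[(\lambda^{\rm U}-L)^2-(\lambda^{\rm U}+h-L)^2\big].$$
We say that $\lambda^{\rm U}+h$ dominates $\lambda^{\rm U}$ if $\Gamma_M(h)$ is nonnegative for all $M$ and positive for some $M$. This is the usual comparison of risks whenever $\lambda^{\rm U}$ has finite risk.

Let $X=U\,{\rm diag}(\sigma_1,\dots,\sigma_m)V^\top$ be the singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_m$. We consider the equivariant estimators
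$$\hat M=U\,{\rm diag}\Big(\sigma_i-\frac{r_i(\sigma)}{\sigma_i}\Big)V^\top. \tag{1}$$
The maximum likelihood estimator has $r_i=0$, and the estimator of Efron and Morris (1972) has $r_i=n-m-1$. The modified estimator of Efron and Morris (1976) adds $(m^2+m-2)\sigma_i^2/\|X\|^2$ to the latter value.

Johnstone (1988) found that corrections $c/\|X\|^2$ improve on $\lambda^{\rm U}$ for the maximum likelihood and James–Stein estimators in dimension five or more. Fourdrinier and Wells (2012) survey the subsequent work on vectors. Matsuda and Strawderman (2017) treated (1) with constant $r_i$, using corrections $\sum_i c_i\sigma_i^{-2}$. Their Theorem 2 gives a downward correction when $r_i+i$ is nondecreasing and $2r_i<n-m-2i-1$. Their Theorem 3 gives an upward correction when $r_i$ is nondecreasing and $2r_i>n-m-3$. For the maximum likelihood estimator, their Theorem 4(i) and Theorem 2.1 of Matsuda (2022) give a correction of this form when $n\ge2m+3$.

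These improvements are small in high dimensions. For the maximum likelihood estimator the risk of $\lambda^{\rm U}$ is $2nm$, and the above corrections save only $O(1)$ when $m/n$ is bounded away from one (Proposition 1). We show that much more can be saved without giving up domination.

* Theorem 1 gives a dominating loss estimator when $n\ge m+2$, a regularity condition holds, and either $\sup 2r_i<n-m-3$ or $\inf 2r_i>n-m-1$. The $r_i$ need not be constant or ordered.
* Theorem 2 shows that its improvement is at least $c_\varepsilon nm/(k+1)^2$ whenever ${\rm rank}\,M\le k\le(1-\varepsilon)m$. It assumes that $m\le(1-\varepsilon)n$ and that the bound on $2r_i$ holds with margin $\varepsilon n$. The nonzero singular values of $M$ are arbitrary.
* Theorem 3 shows that, for the maximum likelihood estimator, this order is optimal up to a factor $\log^8(k+2)$.

The earlier results rest on a pointwise differential inequality. For the maximum likelihood estimator, that inequality never permits an improvement larger than $33\sqrt{nm}$ (Proposition 2), so a different criterion is needed.

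Section 2 collects known facts, and Section 3 gives the new criterion. Section 4 constructs the loss estimators and bounds their improvement from below. Section 5 gives upper bounds and comparisons, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Singular values of a normal matrix

Put $l_i=\sigma_i^2$. The argument for the first lemma is that of Perlman and Olkin (1980).

**Lemma 1.** *If $F(\sigma)\ge0$ is nondecreasing in each coordinate, then ${\rm E}_M[F]\ge{\rm E}_0[F]$. The inequality is reversed if $F$ is nonincreasing.*

*Proof.* Under $M=0$ the singular values are associated (Dykstra and Hewett, 1978), that is, nondecreasing functions of them are nonnegatively correlated. Their likelihood ratio is proportional to $\int\exp(\sum_i\sigma_iu_i^\top Mv_i)\,{\rm d}U{\rm d}V$, where $u_i,v_i$ are the columns of $U,V$ and the measures are the invariant ones. Averaging over the signs of the $u_i$ turns the integrand into $\prod_i\cosh(\sigma_iu_i^\top Mv_i)$, which is nondecreasing. □

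**Lemma 2.** *Let $M=0$.*

*(i) (Davidson and Szarek, 2001) With probability at least $1-2e^{-9/2}>0.97$, we have $|\sigma_i-\sqrt n|\le\sqrt m+3$ for all $i$.*

*(ii) (Chen and Dongarra, 2005; see Halko et al., 2011, Proposition A.3) With $d=n-m+1$, we have ${\rm P}_0(\sigma_m\le t)\le(e\sqrt n\,t/d)^d$ for all $t>0$.*

For $m=1$, part (ii) follows from the Chernoff bound for $\chi^2_n$.

When $n\ge m+2$, the matrices with a zero or repeated singular value form an algebraic set $\mathcal E$ of codimension at least two. Almost every line parallel to a coordinate axis misses $\mathcal E$. Hence a function that is locally Lipschitz off $\mathcal E$ is weakly differentiable, provided that it and its gradient are locally integrable; compare Hansen (2017).

Off $\mathcal E$, differentiating the singular value decomposition (see Candès et al., 2013) shows that the eigenvalues of the Hessian of $\sum_iF_i(\sigma_i)$ are among
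$$F_i''(\sigma_i),\qquad \frac{F_i'(\sigma_i)}{\sigma_i},\qquad \frac{F_i'(\sigma_i)\pm F_j'(\sigma_j)}{\sigma_i\pm\sigma_j}. \tag{2}$$
For each $M$, the density of $\sigma$ is at most a constant times
$$e^{-\|\sigma\|^2/4}\prod_i\sigma_i^{n-m}\prod_{i<j}(\sigma_i^2-\sigma_j^2). \tag{3}$$
In particular, ${\rm E}_M[1/l_m]<\infty$ when $n\ge m+2$.

### 2.2 Risk difference of loss estimators

We use the following condition on $\hat M$.

**(R)** The function $g$ is weakly differentiable and, for some $q>1$, ${\rm E}_M[\|g\|^2+\|\nabla g\|^q]<\infty$ for all $M$.

If $n\ge m+2$ and the $r_i$ are constant, then $g=-\nabla\sum_ir_i\log\sigma_i$, and (2) and (3) give (R) with $q=4/3$. Adding a multiple of $X/\|X\|^2$ to $g$ preserves (R). So the modified Efron–Morris estimator also satisfies (R).

Call $h$ *regular* if it is twice weakly differentiable and, for all $M$, it has finite moments of every order and ${\rm E}_M[\|\nabla h\|^2+\|\nabla^2h\|]<\infty$. Define
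$$\mathcal Dh=\Delta h+2\langle g,\nabla h\rangle .$$

**Lemma 3.** *(Johnstone, 1988) Under (R), every regular $h$ satisfies $\Gamma_M(h)={\rm E}_M[2\mathcal Dh-h^2]$.*

*Proof.* We have $\Gamma_M(h)=-{\rm E}_M[2h(\lambda^{\rm U}-L)+h^2]$ and
$$\lambda^{\rm U}-L=p-\|Z\|^2+2({\rm div}\,g-\langle Z,g\rangle). \tag{4}$$
Stein's identity gives ${\rm E}_M[h(\|Z\|^2-p)]={\rm E}_M[\Delta h]$ and ${\rm E}_M[h\langle Z,g\rangle]={\rm E}_M[h\,{\rm div}\,g+\langle g,\nabla h\rangle]$. All terms are integrable by Hölder's inequality. □

Let $F$ be a function of $(l_1,\dots,l_m)$, and write $\partial_i=\partial/\partial l_i$. Then $\|\nabla F\|^2=4\sum_il_i(\partial_iF)^2$. For the estimator (1), the Laplacian formula of Stein (1974) gives
$$\mathcal DF=\sum_i\big\{4l_i\partial_i^2F+2(n-m+1-2r_i)\partial_iF\big\}+4\sum_{i<j}\frac{l_i\partial_iF-l_j\partial_jF}{l_i-l_j}. \tag{5}$$

## 3 A criterion for domination

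Lemma 3 is normally applied by checking that $h^2\le2\mathcal Dh$ everywhere. We control $h^2$ only on an event of probability at least one half. The rest is handled by the Gaussian Poincaré inequality ${\rm Var}_M(u)\le{\rm E}_M\|\nabla u\|^2$.

**Lemma 4.** *Assume (R). Let $u$ be regular, let $\delta\in\{-1,1\}$, and let $G$ be a set with ${\rm P}_M(X\in G)\ge1/2$ for all $M$. If*
$$\delta\,\mathcal Du\ge3u^21_G+4\|\nabla u\|^2\quad\text{a.e.}, \tag{6}$$
*then $\Gamma_M(\delta u)\ge{\rm E}_M[u^2]$ for all $M$.*

*Proof.* Let $X'$ be an independent copy of $X$, and let $\pi={\rm P}_M(X\in G)$. Integrate
$$u(X)^2\le2u(X')^2+2(u(X)-u(X'))^2$$
over $\{X\notin G,\,X'\in G\}$. By symmetry, this event carries at most half of ${\rm E}(u(X)-u(X'))^2=2{\rm Var}_M(u)$. Thus
$$\pi\,{\rm E}_M[u^21_{G^c}]\le2(1-\pi){\rm E}_M[u^21_G]+2{\rm Var}_M(u).$$
Since $\pi\ge1/2$, the Poincaré inequality and (6) give
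$${\rm E}_M[u^2]\le3{\rm E}_M[u^21_G]+4{\rm E}_M\|\nabla u\|^2\le{\rm E}_M[\delta\,\mathcal Du].$$
The claim now follows from Lemma 3. □

## 4 Improved loss estimators

### 4.1 Downward and upward corrections

Suppose that, for some $\nu>0$, one of the following holds for all $i$ and $\sigma$:
$$\text{(D)}\quad 2r_i(\sigma)\le n-m-3-\nu,\qquad\qquad\text{(U)}\quad 2r_i(\sigma)\ge n-m-1+\nu .$$
Put
$$\alpha=\min\Big\{\sqrt{\frac nm},\ \frac{\nu}{4(m+3)}\Big\}\ \text{ under (D)},\qquad \alpha=\min\Big\{\sqrt{\frac nm},\ 1+\frac\nu4\Big\}\ \text{ under (U)}.$$
Our correction is a function of the statistic
$$S(X)=\sum_{i=1}^mf(l_i),\qquad f(l)=\begin{cases}1+\alpha\log(n/l)&(l\le n),\\ (n/l)^\alpha&(l>n).\end{cases}$$
The distribution of $S$ is continuous. Let $s$ be its upper quartile under $M=0$, so that ${\rm P}_0(S\le s)=3/4$. This constant depends only on $n$, $m$ and $\alpha$. Put
$$\gamma=\frac{\nu}{36(n+\alpha^2s)},\qquad \Psi(x)=\frac{\gamma}{\{(s+1)/x\}^{1/\alpha}-1}\quad(0<x\le s).$$
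Extend $\Psi$ to $x>s$ by its tangent line at $s$, and define
$$u(X)=\Psi(S(X)). \tag{7}$$
The formula for $\Psi$ has a pole at $s+1$, close to the values that $S$ takes when $M$ has low rank. This is the source of the large improvement.

**Theorem 1.** *Let $n\ge m+2$, and let $\hat M$ be of the form (1) and satisfy (R). Under (D), the loss estimator $\lambda^{\rm U}-u$ dominates $\lambda^{\rm U}$. Under (U), the loss estimator $\lambda^{\rm U}+u$ dominates $\lambda^{\rm U}$. In both cases the improvement is at least ${\rm E}_M[u^2]>0$ for every $M$.*

We first record the properties of $\Psi$ that the proof needs.

**Lemma 5.** *We have $s\ge m$ and $\Psi'>0$. Moreover,*
$$-\Big(1-\frac1\alpha\Big)_+\le\min(1,x)\frac{\Psi''(x)}{\Psi'(x)}\le\frac1\alpha+3\qquad(x\ne s), \tag{8}$$
$$\alpha\min(1,x)\Psi'(x)\le\tfrac94\gamma\alpha^2s\qquad(x>0), \tag{9}$$
$$\Psi(x)^2\le\gamma\alpha\Psi'(x)\,x\,(x/m)^{1/\alpha}\qquad(x\le s). \tag{10}$$

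*Proof.* The function $f$ is convex and decreasing, so $S\ge mf(\|X\|^2/m)\ge m$ when $\|X\|^2\le p$. Under $M=0$ this event has probability greater than $1/2$. Hence $s\ge m\ge1$.

For $x\le s$, put $y=\{(s+1)/x\}^{1/\alpha}>1$ and $\bar x=\max(1,x)$, so that $\min(1,x)/x=1/\bar x$. Differentiation gives
$$\Psi'=\frac{\gamma y}{\alpha x(y-1)^2},\qquad \frac{\Psi''}{\Psi'}=\frac1x\Big(\frac1\alpha-1+\frac2{\alpha(y-1)}\Big).$$
We also have
$$\bar x\,\alpha\log y=\bar x\log\frac{s+1}x\ge\log2>\frac23 .$$
This is clear for $x\le1$. On $[1,s]$, the function $x\log\{(s+1)/x\}$ is concave and is at least $\log 2$ at both ends.

Now $y-1\ge\log y$ gives (8). Since $y/(y-1)^2\le(\log y)^{-2}$, we have
$$\alpha\min(1,x)\Psi'\le\frac{\gamma\alpha^2\bar x}{(\bar x\alpha\log y)^2},$$
which gives (9). Both bounds extend to $x>s$, where $\Psi$ is linear. Finally, (10) follows from $\gamma\alpha x\Psi'=y\Psi^2$ and $y(x/m)^{1/\alpha}=\{(s+1)/m\}^{1/\alpha}\ge1$. □

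*Proof of Theorem 1.* We verify (6), with $\delta=-1$ under (D) and $\delta=1$ under (U). Let $\rho=\min(1,f)$, so that
$$f'(l)=-\alpha\rho(l)/l,\qquad 0\le-\rho'(l)\le\alpha\rho(l)/l\quad(l\neq n).$$
Put
$$\rho_i=\rho(l_i),\qquad Q=\sum_i\rho_i/l_i,\qquad W=\alpha\Psi'(S)Q.$$
The calculations below hold almost everywhere.

*Step 1: the gradient.* Since $\rho_i\le\min(1,S)$,
$$\|\nabla S\|^2=4\alpha^2\sum_i\rho_i^2/l_i\le4\alpha^2\min(1,S)\,Q. \tag{11}$$
Together with (9), this gives
$$4\|\nabla u\|^2\le36\gamma\alpha^2s\,W. \tag{12}$$

*Step 2: the operator $\mathcal D$.* By (5),
$$\mathcal DS=-2\alpha\sum_i(n-m-1-2r_i)\frac{\rho_i}{l_i}+4\alpha R,\qquad R=-\sum_i\rho'(l_i)+\sum_{i<j}\frac{\rho_j-\rho_i}{l_i-l_j}.$$
Because $\rho(l)/l$ is decreasing, the $(i,j)$ term of the last sum lies in $[0,\alpha\rho_j/l_j]$. Hence $0\le R\le\alpha mQ$. By (8) and (11),
$$-4(\alpha-1)_+W\le\Psi''(S)\|\nabla S\|^2\le4(1+3\alpha)W .$$
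We substitute these bounds into $\mathcal Du=\Psi'(S)\mathcal DS+\Psi''(S)\|\nabla S\|^2$. Under (D),
$$-\mathcal Du\ge\{2(\nu+2)-4\alpha m-4(1+3\alpha)\}W=\{2\nu-4\alpha(m+3)\}W.$$
Under (U),
$$\mathcal Du\ge\{2\nu-4(\alpha-1)_+\}W.$$
By the choice of $\alpha$, in both cases
$$\delta\,\mathcal Du\ge\nu W. \tag{13}$$

*Step 3: the set $G$.* Let
$$H=\big\{\alpha\min(1,\log(n/l_m))\le11\big\},\qquad G=H\cap\{S\le s\}.$$
If $\alpha\le11$, then $H$ always occurs. If $\alpha>11$, the event in Lemma 2(i) gives $\sigma_m\ge\sqrt n-4\sqrt m\ge\sqrt n(1-4/\alpha)$, and hence
$$\alpha\log(n/l_m)\le-2\alpha\log(1-4/\alpha)\le22\log(11/7)<11.$$
Thus ${\rm P}_0(G)\ge0.72$. The indicator of $G$ is nondecreasing in $\sigma$, so Lemma 1 gives ${\rm P}_M(G)\ge1/2$ for all $M$.

We claim that, on $H$,
$$f(l_i)^{1+1/\alpha}\le12n\rho_i/l_i\qquad(1\le i\le m). \tag{14}$$
If $l_i\ge n$, the left side equals $n\rho_i/l_i$. Otherwise put $t=\log(n/l_i)>0$, so that $n\rho_i/l_i=e^t$. The function $(1+\alpha t)^{1+1/\alpha}e^{-t}$ is at most $1+\alpha t$ and is decreasing for $t\ge1$. It is therefore at most $1+\alpha\min(1,t)\le12$, which proves (14).

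Summing (14) and using Jensen's inequality, we obtain $S(S/m)^{1/\alpha}\le12nQ$ on $H$. Then (10) gives
$$3u^21_G\le36\gamma n\,W. \tag{15}$$
Since $36\gamma(n+\alpha^2s)=\nu$, inequalities (12), (13) and (15) give (6).

*Step 4: regularity.* In this step $C$ does not depend on $X$. Off $\mathcal E$, both $u$ and $\nabla u$ are locally Lipschitz. Formula (2) with $F_i(\sigma)=f(\sigma^2)$ gives $\|\nabla^2S\|\le C\min(1,S)/l_m$. Also $Q\le m\min(1,S)/l_m$. By (8), (9) and (11),
$$\|\nabla u\|^2+\|\nabla^2u\|\le C/l_m .$$
Moreover, $0<u\le C(1+\log_+(1/l_m))$. By (3), $u$ is regular, and Lemma 4 completes the proof. □

For $n\ge m+2$, condition (D) covers the ranges of Theorems 2 and 4(i) of Matsuda and Strawderman (2017). Condition (U) covers the range of their Theorem 3 except for the strip $n-m-3<2\min_ir_i\le n-m-1$.

Their Theorem 4(ii) asserts an upward correction $c\sum_i\sigma_i^{-2}$ in a range that overlaps (D). Its proof needs $2c^2-8c\ge0$, which fails in the overlap because $0<c<4$ there. We do not use that statement.

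### 4.2 Improvement at low-rank matrices

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon>0$ with the following property. In the setting of Theorem 1, suppose that $m\le(1-\varepsilon)n$ and $\nu\ge\varepsilon n$. Then the loss estimator of Theorem 1 has improvement at least*
$$c_\varepsilon\frac{nm}{(k+1)^2}$$
*for every integer $0\le k\le(1-\varepsilon)m$ and every $M$ of rank at most $k$.*

*Proof.* We first show that there is $B=B(\varepsilon)\ge1$ such that
$${\rm P}_0\big(B^{-1}\le f(l_i)\le B\text{ for all }i\big)\ge7/8. \tag{16}$$
Since $\alpha\le\sqrt{n/m}$, it suffices to bound $\sqrt{n/m}\,\max_i|\log(l_i/n)|$ with this probability. If $n\ge144/\varepsilon^2$, the event in Lemma 2(i) gives
$$\sigma_i/\sqrt n\ge\varepsilon/4,\qquad|\sigma_i/\sqrt n-1|\le4\sqrt{m/n},$$
so $32/\varepsilon$ is such a bound. Only finitely many pairs $(n,m)$ remain, and we cover them by enlarging $B$.

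By (16), $s\le Bm$. The definitions of $\gamma$ and $\alpha$ then give
$$\gamma\ge\frac{\varepsilon}{72B},\qquad\alpha\ge\frac\varepsilon{16}\sqrt{\frac nm}.$$

Let ${\rm rank}\,M\le k$. Weyl's inequality gives $\sigma_{i+k}(M+Z)\le\sigma_i(Z)$, and so
$$S(X)\ge\sum_{i=1}^{m-k}f(l_i(Z)).$$
With probability at least $1/8$, the matrix $Z$ satisfies both $S(Z)\ge s$ and the bounds in (16). In that case
$$S(X)\ge x_k:=\max\{s-Bk,\ (m-k)/B\}.$$
We have $0<x_k\le s$, and
$$z:=\frac1\alpha\log\frac{s+1}{x_k}\le\frac{1+Bk}{\alpha x_k}\le\frac{16B^2}{\varepsilon^2}\,\frac{k+1}{\sqrt{nm}}\le\frac{16B^2}{\varepsilon^2}.$$
Hence $\Psi(x_k)=\gamma/(e^z-1)\ge c'_\varepsilon\sqrt{nm}/(k+1)$ for some $c'_\varepsilon>0$. By Theorem 1, the improvement is at least ${\rm E}_M[u^2]\ge\Psi(x_k)^2/8$. □

**Corollary 1.** *(i) For the maximum likelihood estimator with $n\ge m+4$, the loss estimator $nm-u$ with $\nu=n-m-3$ dominates $\lambda^{\rm U}=nm$.*

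*(ii) For the Efron–Morris and modified Efron–Morris estimators with $n\ge m+2$, the loss estimator $\lambda^{\rm U}+u$ with $\nu=n-m-1$ dominates $\lambda^{\rm U}$.*

*(iii) If also $m\le(1-\varepsilon)n$ and $n\ge6/\varepsilon$, then in each case the improvement is at least $c_{\varepsilon/2}\,nm/(k+1)^2$ whenever ${\rm rank}\,M\le k\le(1-\varepsilon)m$.*

*Proof.* Apply Theorems 1 and 2. In (iii) we have $\nu\ge\varepsilon n-3\ge\varepsilon n/2$. □

## 5 Limits on the improvement

### 5.1 Earlier corrections

The corrections of Johnstone (1988), Matsuda and Strawderman (2017) and Matsuda (2022) for the two standard estimators have the forms in the next proposition.

**Proposition 1.** *Let $m\le(1-\varepsilon)n$ and $n\ge6/\varepsilon$, and let $\hat M$ be the maximum likelihood or Efron–Morris estimator. Let $h=\sum_ic_i\sigma_i^{-2}$ with $|c_i|\le4n/m$, or $h=c/\|X\|^2$ with $|c|\le4nm$. Then, for all $M$,*
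$${\rm E}_M[(\lambda^{\rm U}-L)^2]\le C_\varepsilon nm,\qquad\Gamma_M(h)\le C_\varepsilon ,$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Since $n-m+1\ge\max(7,\varepsilon n)$, Lemmas 1 and 2(ii) give ${\rm E}_M[l_m^{-j}]\le C_\varepsilon n^{-j}$ for $j=1,2,3$.

By (4), $\lambda^{\rm U}-L={\rm div}\,F-\langle Z,F\rangle$ with $F=Z+2g$. Its second moment is at most ${\rm E}_M[\|F\|^2+\|\nabla F\|^2]$ (Bellec and Zhang, 2021, Theorem 2.1). For $g=-rX(X^\top X)^{-1}$ with $0\le r\le n$, we have $\|g\|^2\le n^2m/l_m$, and $\nabla g$ has operator norm at most $3n/l_m$. This proves the first bound.

Both forms of $h$ satisfy $\|\nabla h\|^2\le64n^2/(ml_m^3)$. The Poincaré inequality gives ${\rm Var}_M(h)\le C_\varepsilon/(nm)$. Since $\Gamma_M(h)\le-2{\rm Cov}_M(h,\lambda^{\rm U}-L)$, the Cauchy–Schwarz inequality proves the second bound. □

For these two estimators, the improvement in Corollary 1(iii) is therefore a fixed fraction of the risk when the rank is bounded. No larger order is possible.

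### 5.2 Arbitrary dominating estimators

In the rest of this section $\hat M=X$, so $\lambda^{\rm U}=p$ has constant risk $2p$. Define
$$\Gamma^*(n,m,k)=\sup_h\ \inf_{{\rm rank}\,M\le k}\Gamma_M(h),$$
where $h$ ranges over all measurable functions with $\Gamma_M(h)\ge0$ for every $M$.

**Theorem 3.** *For the maximum likelihood estimator, there is an absolute constant $C$ such that, for all $n\ge m$ and $0\le k\le m$,*
$$\Gamma^*(n,m,k)\le C\,\frac{nm\log^8(k+2)}{(k+1)^2}.$$

The proof first bounds the average improvement under priors that contain an isotropic normal component. It then imitates such priors by priors of rank at most $k$. The first part uses a differential inequality for the bias, in the manner of Hodges and Lehmann (1951). The second uses moment matching with Chebyshev polynomials, a familiar device in lower bounds for spectrum estimation (Kong and Valiant, 2017).

Fix $h$ with $\Gamma_M(h)\ge0$ for all $M$, and put $w(M)={\rm E}_M[h]$. The triangle inequality gives ${\rm E}_M[h^2]\le8p$. Hence $w$ is smooth, and $w$ and each of its derivatives are bounded. Since $\Delta w(M)={\rm E}_M[h(\|Z\|^2-p)]$,
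$$0\le\Gamma_M(h)=2\Delta w(M)-{\rm E}_M[h^2]\le2\Delta w(M)-w(M)^2. \tag{17}$$

**Lemma 6.** *We have $w\le0$. Moreover, for every random matrix $M'$ independent of $Z$ and every $T>0$, there is $t\in[T/2,T]$ with*
$$2\,{\rm E}[\Delta w(M'+\sqrt tZ)]\le64/T^2 .$$

*Proof.* Put $\beta(t)={\rm E}[w(M'+\sqrt tZ)]$. By the heat equation and (17),
$$4\beta'(t)=2\,{\rm E}[\Delta w(M'+\sqrt tZ)]\ge\beta(t)^2.$$
A positive value of $\beta$ would force it to blow up in finite time. Since $\beta$ is bounded, $\beta\le0$. Taking $M'$ constant and $t=0$ gives $w\le0$.

If $\beta(t)<0$, then $\beta<0$ and $(-1/\beta)'\ge1/4$ on $[0,t]$. Hence $\beta(t)\ge-4/t$. It follows that $\beta(T)-\beta(T/2)\le8/T$, and the mean value theorem gives the claim. □

For $\theta\in[0,\infty)^m$, put $\Theta={\rm diag}(\theta)$ and $N_\theta=Y\Theta^{1/2}O^\top$. Here $Y$ is an $n\times m$ standard normal matrix and $O$ is an independent Haar orthogonal matrix of order $m$. The rank of $N_\theta$ is at most the number of nonzero $\theta_i$. Adding an independent $\sqrt aZ$ to $N_\theta$ gives the law of $N_{\theta+a\mathbf 1}$.

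**Lemma 7.** *Let $J\ge1$. Suppose that $\theta,\theta'\in[0,\infty)^m$ give equal values to all symmetric polynomials of degree at most $J$, and that $\sum_i\theta_i\le\frac14\sqrt{m/n}$. Then, for every $M_0$,*
$$\big|{\rm E}[\Delta w(M_0+N_\theta)]-{\rm E}[\Delta w(M_0+N_{\theta'})]\big|\le8p(J+2)2^{-J}.$$

*Proof.* Let $\mu_j={\rm E}[N_\theta^{\otimes j}]$, and define $\mu_j'$ in the same way from $\theta'$. The odd moments vanish. For even $j$, the entries of $\mu_j$ are symmetric polynomials of degree $j/2$ in $\theta$. Hence $\mu_j=\mu_j'$ for $j\le2J+1$.

Let $\tilde N_\theta$ be an independent copy of $N_\theta$, and put $\tau=\sum_i\theta_i$. The eigenvalues of $4\Theta O\Theta O^\top$ lie in $[0,1/4]$. Therefore
$$\begin{aligned}\sum_j\frac{2^j\|\mu_j\|^2}{j!}&={\rm E}\,e^{2\langle N_\theta,\tilde N_\theta\rangle}={\rm E}\det(I_m-4\Theta O\Theta O^\top)^{-n/2}\\&\le{\rm E}\exp\Big(4n\sum_{i,j}\theta_i\theta_jO_{ij}^2\Big)\le{\rm E}\,e^{4n\tau^2O_{11}^2}\le{\rm E}\,e^{mO_{11}^2/4}\le\sqrt2 .\end{aligned}$$
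The second inequality is Jensen's. So is the last, because $O_{11}^2$ times an independent $\chi^2_m$ variable is $\chi^2_1$. The same bound holds for $\theta'$. Thus
$$\sum_j2^j\|\mu_j-\mu_j'\|^2/j!\le8.$$

Put $A_j=\nabla^jw(M_0)$. These tensors are the Hermite coefficients of $h(M_0+\cdot)$, so
$$\sum_j\|A_j\|^2/j!={\rm E}_{M_0}[h^2]\le8p.$$
The function $w$ is entire, and
$$\Delta w(M_0+N)=\sum_j\langle A_{j+2},I_p\otimes N^{\otimes j}\rangle/j!.$$
By the Cauchy–Schwarz inequality, the sum of the absolute values of the terms is at most a constant times $e^{\|N\|^2}$. This is integrable under both laws, since $\theta_i,\theta_i'\le1/4$. We may therefore take expectations term by term.

Since $\|I_p\|=\sqrt p$, the difference in the statement is at most
$$\sqrt p\,\sqrt{8p}\,\Big(\sum_{j\ge2J+2}(j+1)(j+2)\frac{\|\mu_j-\mu_j'\|^2}{j!}\Big)^{1/2}.$$
Finally, $(j+1)(j+2)2^{-j}\le(J+2)^24^{-J}$ for $j\ge2J+2$. □

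**Lemma 8.** *Let $1\le J\le m$. There is $\xi\in[0,1]^m$ with the following property. For each $a\in[0,1/(4J^2m)]$, there is $\zeta\in[0,1]^m$ with at most $J$ nonzero entries such that $\zeta$ and $\xi+a\mathbf 1$ give equal values to all symmetric polynomials of degree at most $J$.*

*Proof.* Let $P_0(x)=T_J(2x-1)$, where $T_J$ is the Chebyshev polynomial. Let $\xi$ consist of the $J$ roots of $P_0$ followed by $m-J$ zeros.

On polynomials of degree at most $J$, with the supremum norm on $[0,1]$, differentiation $\partial$ has norm at most $2J^2$ by Markov's inequality. By the mean value theorem, so does the operator $\Lambda P(x)=(P(x)-P(0))/x$. Put
$$P_a=(1-a\Lambda)^{m-J}e^{-a\partial}P_0.$$
Then
$$\sup_{[0,1]}|P_a-P_0|\le e^{2J^2am}-1\le e^{1/2}-1<1.$$
The polynomial $P_0$ takes the values $\pm1$ alternately at $J+1$ points of $[0,1]$. Hence $P_a$ has $J$ roots in $(0,1)$. Let $\zeta$ consist of these roots followed by zeros.

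By construction, $P_a$ is the polynomial part of
$$P_0(x-a)\Big(1-\frac ax\Big)^{m-J}={\rm const}\cdot x^J\prod_{i=1}^m\Big(1-\frac{\xi_i+a}x\Big).$$
Comparing coefficients shows that $\zeta$ and $\xi+a\mathbf 1$ have the same elementary symmetric polynomials of degrees $1,\dots,J$. This proves the lemma. □

*Proof of Theorem 3.* For $k<16$, the bound $\Gamma_M(h)\le2p$ suffices. For $k\ge16$, put
$$J=\lceil3\log_2k\rceil\le k,\qquad K=\lfloor k/J\rfloor,\qquad\eta=\frac{\sqrt{m/n}}{4J},\qquad T=\frac{K\eta}{4J^2m}=\frac K{16J^3\sqrt p}.$$
Take $\xi$ from Lemma 8, and let $M'$ be a sum of $K$ independent copies of $N_{\eta\xi}$. Choose $t$ by Lemma 6, and put $a=t/(K\eta)\le1/(4J^2m)$. Then $M'+\sqrt tZ$ is distributed as a sum of $K$ independent copies of $N_{\eta(\xi+a\mathbf 1)}$.

Take $\zeta$ from Lemma 8, and let $M^*$ be a sum of $K$ independent copies of $N_{\eta\zeta}$. Then ${\rm rank}\,M^*\le KJ\le k$ and $\sum_i\eta\zeta_i\le\frac14\sqrt{m/n}$.

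We pass from one sum to the other by replacing one summand at a time, applying Lemma 7 conditionally on the other summands. With (17), this gives
$$\inf_{{\rm rank}\,M\le k}\Gamma_M(h)\le2\,{\rm E}[\Delta w(M^*)]\le\frac{64}{T^2}+16pK(J+2)2^{-J}.$$
Since $K\ge k/(2J)$, $K(J+2)\le3k$ and $2^{-J}\le k^{-3}$, the right side is at most $(2^{16}J^8+48)\,p/k^2$. □

We can now determine $\Gamma^*$ up to the logarithmic factor for every aspect ratio, including $n=m$.

**Corollary 2.** *Let $\varepsilon\in(0,1)$, $n\ge\max(m,12/\varepsilon)$ and $0\le k\le(1-\varepsilon)m$. For the maximum likelihood estimator,*
$$c_{\varepsilon/4}\,\frac{nm}{3(k+1)^2}\le\Gamma^*(n,m,k)\le C\,\frac{nm\log^8(k+2)}{(k+1)^2}.$$
*A single dominating loss estimator attains the lower bound for all such $k$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, let $m'=\min\{m,\lfloor(1-\varepsilon/2)n\rfloor\}$. Then
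$$m'\ge(1-7\varepsilon/12)m\ge m/3,\qquad k\le(1-\varepsilon/4)m',\qquad n-m'-3\ge\varepsilon n/4.$$
Compute $u$ from the first $m'$ columns of $X$, with $\nu=n-m'-3$. By (4) and the independence of the columns, the improvement of $nm-u$ equals the improvement in the $n\times m'$ problem. Deleting columns does not increase the rank. Theorems 1 and 2, with $\varepsilon/4$ in place of $\varepsilon$, now give the result. □

### 5.3 The pointwise inequality

**Proposition 2.** *Let $\hat M=X$ and $p\ge5$. Suppose that $p+h$ dominates $\lambda^{\rm U}=p$, and that $h$ is twice weakly differentiable with $h^2\le2\Delta h$ almost everywhere. Then $\Gamma_M(h)\le33\sqrt p$ for every $M$.*

*Proof.* The function $h$ is subharmonic, so $h\le w\le0$ almost everywhere by Lemma 6. Let $a(r)\ge0$ be the mean of $-h$ over the sphere of radius $r$ about $M$. It is nonincreasing. The divergence theorem and Jensen's inequality give
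$$-r^{p-1}a'(r)\ge\frac12\int_0^ra(t)^2t^{p-1}\,{\rm d}t\ge\frac{a(r)^2r^p}{2p}.$$
Thus $(1/a)'\ge r/(2p)$ where $a>0$, and so $a(r)\le4p/r^2$. By (17) and the Cauchy–Schwarz inequality,
$$\Gamma_M(h)\le2\,{\rm E}\big[a(\|Z\|)(p-\|Z\|^2)\big]\le\frac{8p\sqrt{2p}}{\sqrt{(p-2)(p-4)}}\le33\sqrt p .\qquad\square$$

The constants in Theorem 2 are small, and we have not optimized them. At $M=0$, a simple radial correction shows that the percentage improvement can be large. Its proof uses the standard sign-change argument (Karlin, 1968).

**Proposition 3.** *Let $\hat M=X$. Put $\psi(t)=p-t+6$ for $t\le p$ and $\psi(t)=36/(t-p+6)$ for $t>p$. For all sufficiently large $p$, the loss estimator $p-\psi(\|X\|^2)$ dominates $\lambda^{\rm U}=p$. The ratio of their risks at $M=0$ tends to $1/2$ as $p\to\infty$.*

*Proof.* The function $\psi$ has a Lipschitz derivative. By Lemma 3, the improvement is ${\rm E}_M[D(\|X\|^2)]$, where $D=-4p\psi'-8t\psi''-\psi^2$.

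Let $p\ge27$. For $t<p$, we have $D=4p-(p-t+6)^2$. For $t>p$,
$$D=\frac{\psi^2}{36}\Big(4p-\frac{16t}{t-p+6}-36\Big)\ge\frac{\psi^2}{36}\Big(\frac{4p}3-36\Big)\ge0.$$
So $D$ changes sign once, from negative to positive, at $t_0=p+6-2\sqrt p$. The likelihood ratio $\ell_M(t)$ of the noncentral to the central $\chi^2_p$ law is positive and nondecreasing. Hence ${\rm E}_M[D]\ge\ell_M(t_0){\rm E}_0[D]$.

By (4), ${\rm E}_0[D]={\rm E}[2\psi(t)(p-t)-\psi(t)^2]$ with $t\sim\chi^2_p$. The integrand equals $(p-t)^2-36$ for $t\le p$, and lies in $[-72,0]$ for $t>p$. By the central limit theorem and uniform integrability, ${\rm E}_0[D]=p(1+o(1))$. Both claims follow. □

## 6 Concluding remarks

We have constructed loss estimators that dominate the unbiased one in finite samples. Under the dimension conditions of Corollary 1(iii), they remove a fixed fraction of its risk at all matrices of bounded rank, for both the maximum likelihood and Efron–Morris estimators. We do not claim that they dominate the earlier corrections at every $M$. However, $\Gamma_M(h)$ is concave in $h$, so the average of the new correction and an earlier one retains at least half of each improvement.

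Several questions remain. We do not know whether a logarithmic factor is needed in Corollary 2, and the upper bound for growing $k$ is proved only for the maximum likelihood estimator. Conditions (D) and (U) exclude reduced-rank estimators and the strip noted after Theorem 1. The problem of improving on the positive part of $\lambda^{\rm U}$, raised by Matsuda and Strawderman (2017), is not addressed here.
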